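# A sharp sampling threshold for nonconvex low rank subspace clustering: global optimality and robustness

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the nonconvex low rank subspace clustering model of Vidal and Favaro, which minimizes a spectral function of the cleaned data plus the $\ell_1$-norm of the removed errors. Jiang, Robinson, Vidal and You proved first-order convergence results for two solvers, and in several of their experiments both stopped immediately with the data unchanged. We ask when leaving the data unchanged is globally optimal. For an arbitrary arrangement of subspaces placed in a random orientation, with dimensions proportional to the ambient dimension $D$, the answer is a sharp sampling threshold. A subspace of dimension $d$ needs $\frac12\max\{3d+\sqrt{dD},\ d+\sqrt{4dD-3d^2}\}$ points. Above this threshold uncorrupted data is the unique global minimizer, even if it has full rank, and the coefficient matrix is stable under adversarial gross errors. Below it, both conclusions can fail for noiseless orthogonal subspaces. The underlying reason is that the spectral function is subharmonic on $D\times N$ matrices, $D\le N$, exactly when $N\ge 2D+2$.

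**Keywords** Subspace clustering · Nonconvex · Global optimality · Random matrices

## 1 Introduction

Subspace clustering groups the columns of a data matrix $X\in\mathbb R^{D\times N}$ according to the subspaces near which they lie. Since measurements may contain gross errors, many methods split the data as $X=A+E$ and build an affinity matrix from the cleaned part $A$. The least one can ask of such a method is that it return $E=0$ when there are no gross errors.

For the low rank subspace clustering (LRSC) model of Vidal and Favaro [20], this requirement is not automatic. The objective rewards every decrease in a singular value of $A$, so it may pay to insert errors into clean data. A local solver need not notice this. In three of the eight experimental settings of Jiang, Robinson, Vidal and You [7], both solvers accepted the initial point $(A,E)=(X,0)$ after one iteration. We ask whether such a point solves the problem or merely traps the solver.

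### 1.1 Prior work on optimality and recovery guarantees

Closed-form global solutions are given in [20] for the versions of LRSC without gross errors. For the version with gross errors, the guarantees in [7] concern first-order points. We know of no earlier global optimality or recovery theorem for that version.

More is known about related models. Convex low rank representation has guarantees for outlying columns [12]. Convex robust PCA recovers incoherent matrices of rank up to order $D/\log^2D$ [4], and demixing in a random orientation allows the rank to be a small fraction of $D$ [15]. Factorized $\ell_1$ robust PCA is NP-hard [5]. Gong, Lai and Ma [6] recently proved that its true solution is a local minimizer for ranks up to about $\sqrt D$. These recovery results all rely on low rank, whereas a union of subspaces may span $\mathbb R^D$. The use of random models to relate sampling density to the success of subspace clustering goes back to [19].

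### 1.2 Subharmonic spectral functions and subordination

Laplacians of functions of singular values are used in statistics to construct shrinkage priors [10,14]. Here a nonnegative Laplacian serves as a substitute for convexity, because a sparse perturbation looks like a random direction to randomly oriented data.

The Laplacian only describes small perturbations. For large ones we use the invariance identities of Pastur and Vasilchuk [17] and the approximate subordination method of Kargin [8]. See [3,18] for the rectangular setting. We prove the version that we need, which has several blocks and an error proportional to the size of the perturbation. The resulting lower bound plays the role of restricted strong convexity in [13].

### 1.3 Notation

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, so that $\|\Delta\|_F\le\|\Delta\|_*\le\|\Delta\|_1$. We write $\sigma_1(A),\dots,\sigma_D(A)$ for the square roots of the eigenvalues of $AA^T$, and $M_+$ for the positive part of a symmetric matrix $M$.

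The matrix $\Delta_{[K]}$ is obtained by lowering to $K$ every singular value of $\Delta$ that exceeds $K$. It is the projection of $\Delta$ onto a convex set, and hence is $1$-Lipschitz in $\Delta$ for $\|\cdot\|_F$.

The columns are divided into $L$ clusters of sizes $N_1,\dots,N_L$. We write $A_l$ for the $l$-th column block of a $D\times N$ matrix and $T_{ll}$ for the $l$-th diagonal block of an $N\times N$ matrix.

### 1.4 The LRSC model and contributions of this paper

For parameters $\tau,\gamma>0$, the LRSC problem is

$$\min_{A,C,E}\ \|C\|_*+\tfrac\tau2\|A-AC\|_F^2+\gamma\|E\|_1\quad\text{s.t.}\quad X=A+E,\quad C=C^T. \tag{1}$$

Multiplying $X,A,E$ by $\sqrt\tau$ and dividing $\gamma$ by $\sqrt\tau$ reduces it to the case $\tau=1$, which we assume throughout. By [20, Theorem 1], an optimal $C$ for fixed $A$ is the matrix $C(A)$ that has eigenvalue $(1-\sigma^{-2})_+$ on each right singular vector of $A$ with singular value $\sigma>0$, and vanishes on $\ker A$. The affinity matrix is built from $C(A)$. Note that $\|C(A)\|_F^2\le D$. With

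$$\Phi(A):=\sum_{i=1}^D\phi(\sigma_i(A)),\qquad \phi(\sigma):=\begin{cases}\sigma^2/2&\text{if }\sigma\le1,\\ 1-1/(2\sigma^2)&\text{if }\sigma>1,\end{cases} \tag{2}$$

problem (1) becomes

$$\min_A\ f(A):=\Phi(A)+\gamma\|X-A\|_1. \tag{3}$$

The solvers in [7] remain at $A=X$ whenever $\|\nabla\Phi(X)\|_\infty\le\gamma$. This test does not imply global optimality. For example, if $D=N=1$ and $1<\gamma^{-1/3}<X<\gamma^{-1}$, then $X$ is a strict local minimizer but $f(\gamma)<f(X)$.

For $0<d\le D$, define

$$N^*(d,D):=\tfrac12\max\left\{3d+\sqrt{dD},\ \ d+\sqrt{4dD-3d^2}\right\}\in[2d,2D]. \tag{4}$$

Our contributions are as follows.

- We determine exactly when $\Phi$ is subharmonic (Theorem 1).
- We consider randomly oriented data in which each cluster has more than $N^*(d_l,D)$ points by a fixed factor, where $d_l$ bounds its dimension. With high probability, such data is the unique global minimizer of (3) for every $\gamma$ above a level that tends to zero (Theorems 2 and 3). No condition is placed on the angles between the subspaces, and the data may have full rank.
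- In the same setting, an adversarial error $S$ changes $C$ by $O(\gamma\|S\|_1)$ in squared Frobenius norm. For data of bounded spectral norm, errors with $\|S\|_1=o(D^{3/2}/\sqrt{\log D})$ are tolerated, which is optimal up to the logarithm.
- We show that (4) is sharp (Theorem 4). If the subspaces can span $\mathbb R^D$ and one cluster is below the threshold, there are noiseless examples in which the solvers stop at a spurious local minimizer. In these examples an error with $\|S\|_1=O(D)$ defeats every choice of $\gamma$.

### 1.5 Paper outline

Section 2 contains deterministic facts about $\Phi$. Section 3 proves a lower bound for $\Phi$ around randomly oriented data. Section 4 applies this bound to (3) and proves sharpness. We conclude in Sect. 5.

## 2 Properties of the spectral function $\Phi$

We begin with known facts.

**Lemma 1** *Let $r\in C^1[0,\infty)$ satisfy $r(0)=r'(0)=0$, let $r'$ be $\lambda$-Lipschitz, and put $F(A)=\sum_ir(\sigma_i(A))$. Then $\nabla F(A)$ is obtained by applying $r'$ to the singular values of $A$, and $\nabla F$ is $\lambda$-Lipschitz for $\|\cdot\|_F$. Moreover,*
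$$|F(A+\Delta)-F(A)|\le\operatorname{rank}(\Delta)\int_0^\infty|r'(s)|\,ds.$$

*Proof* For the claims about the gradient see [9] and [1], which are combined in [7, Lemmas 1 and 4]. For the last claim, write $F(A)=\int_0^\infty r'(s)\,\#\{i:\sigma_i(A)>s\}\,ds$. By interlacing, the count changes by at most $\operatorname{rank}(\Delta)$. □

Thus $\nabla\Phi$ is $3$-Lipschitz. Since $\sigma^k\phi'(\sigma)\le1$ for $k=0,1,2$, the matrices $Y=\nabla\Phi(A)$, $A^TY$, $YA^T$ and $A^TYA^T$ have spectral norm at most one. We also have

$$|\Phi(A+\Delta)-\Phi(A)|\le\min\{\operatorname{rank}\Delta,\ \|\Delta\|_*\},\qquad \tfrac12\|\Delta_{[1]}\|_F^2\le\Phi(\Delta)\le\|\Delta_{[1]}\|_F^2\le D. \tag{5}$$

The next result allows us to truncate large perturbations.

**Lemma 2** *For all $Z,\Delta$ and $K\ge1$,*
$$|\Phi(Z+\Delta)-\Phi(Z+\Delta_{[K]})|\le K^{-1}\min\left\{\|\Delta\|_1,\ 2(1+\|Z\|)^2\Phi(\Delta)\right\}.$$

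*Proof* Let $m$ be the number of singular values of $\Delta$ above $K$. Then $m\le\|\Delta\|_1/K$, and (5) gives the first bound.

For the second bound, lower these singular values one at a time. Let $\Delta'$ be the current perturbation, let $(t,u,v)$ be the singular triple being lowered, and put $A=Z+\Delta'$ and $Y=\nabla\Phi(A)$. The derivative of $\Phi(A)$ in $t$ is
$$u^TYv=t^{-2}\,v^T(A-Z)^TY(A-Z)^Tu,$$
whose modulus is at most $t^{-2}(1+\|Z\|)^2$. Integrate over $t\ge K$ and use $m\le2\Phi(\Delta)$. □

For $B\succeq0$ with $B+AA^T\succ0$, define $R:=(B+AA^T)^{-1}$, $\Gamma:=RA$ and $T:=I-A^TRA$. Then

$$G:=\begin{pmatrix}B&A\\A^T&-I\end{pmatrix}^{-1}=\begin{pmatrix}R&\Gamma\\\Gamma^T&-T\end{pmatrix},\qquad 0\preceq T\preceq I,\qquad\Gamma\Gamma^T\preceq R. \tag{6}$$

For fixed $B$, differentiation gives

$$dR=-R\,dA\,\Gamma^T-\Gamma\,dA^TR,\qquad d\Gamma=R\,dA\,T-\Gamma\,dA^T\,\Gamma. \tag{7}$$

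If $B\succeq\eta I$ with $\eta\in(0,1]$, then $T=(I+A^TB^{-1}A)^{-1}$. In that case $\|G\|\le1/\eta$, because the symmetric part of $\operatorname{diag}(I,-I)G^{-1}$ is at least $\eta I$.

**Lemma 3** *For all $Z$ and $\Delta$, it holds that $\|C(Z+\Delta)-C(Z)\|_F^2\le256\,\Phi(\Delta)$.*

*Proof* Take $B=I$. By the resolvent identity, the $i$-th singular value of $G(Z+\Delta)-G(Z)$ is at most that of $\left(\begin{smallmatrix}0&\Delta\\\Delta^T&0\end{smallmatrix}\right)$. It is also at most $2$. Hence
$$\|T(Z+\Delta)-T(Z)\|_F^2\le8\|\Delta_{[1]}\|_F^2\le16\,\Phi(\Delta).$$
Now $C=h(T)$, where $h(s)=(1-2s)/(1-s)$ on $[0,\frac12]$ and $h=0$ on $[\frac12,1]$. The function $h$ is $4$-Lipschitz, and so it is $4$-Lipschitz on symmetric matrices for $\|\cdot\|_F$. □

Our next lemma replaces $\Phi$ by the trace of an inverse.

**Lemma 4** *Fix $Z$, $\Delta$ and $\eta\in(0,1]$, and let $B=\eta I+(I-ZZ^T)_+$. Let $H$ be a random matrix that has the singular values of $\Delta$ and satisfies $\mathbb EH_{[1]}=0$. Then, for an absolute constant $c_0\ge1$,*
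$$\mathbb E\Phi(Z+H)-\Phi(Z)\ge\tfrac{(1+\eta)^2}2\big[\operatorname{tr}R(Z)-\mathbb E\operatorname{tr}R(Z+H)\big]-c_0\eta\,\Phi(\Delta).$$

*Proof* Define

$$\Psi_\eta(A):=\max_{B'\succeq\eta I}\left\{(1+\eta)D-\tfrac12\operatorname{tr}B'-\tfrac{(1+\eta)^2}2\operatorname{tr}(B'+AA^T)^{-1}\right\}. \tag{8}$$

Work in an eigenbasis of $AA^T$. Since $[M^{-1}]_{ii}\ge1/[M]_{ii}$ for $M\succ0$, we may take $B'$ diagonal. Scalar maximization gives $B'=\eta I+(I-AA^T)_+$ and
$$F(A):=\Psi_\eta(A)-\Phi(A)=\sum_ir(\sigma_i(A)),\qquad r(\sigma)=\frac{\eta\,(\sigma^2-1)_+^2}{2\sigma^2(\sigma^2+\eta)}.$$
The matrix $B$ is optimal in (8) at $Z$ and feasible at $Z+H$. So the claim holds for $\Psi_\eta$ in place of $\Phi$, without the last term.

The function $r$ is nondecreasing with values in $[0,\eta/2]$, and $r'$ is $O(\eta)$-Lipschitz. Lemma 1 gives $|F(Z+H)-F(Z+H_{[1]})|\le\eta\Phi(\Delta)$. It also gives $|\mathbb EF(Z+H_{[1]})-F(Z)|=O(\eta)\|\Delta_{[1]}\|_F^2$, because the linear term has mean zero. Now use (5). □

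We can now prove the main result of this section.

**Theorem 1** *Let $D\le N$. The function $\Phi$ is subharmonic on $\mathbb R^{D\times N}$ if and only if $N\ge2D+2$.*

*Proof* For fixed $B$, the gradient of $-\frac12\operatorname{tr}R$ is $R\Gamma$. By (7), its differential is
$$R^2dA\,T-R\,dA\,\Gamma^T\Gamma-\Gamma\,dA^TR\Gamma-R\Gamma\,dA^T\Gamma.$$
The Laplacian with respect to the entries of a column block $A_l$ is therefore

$$\operatorname{Lap}_l\left(-\tfrac12\operatorname{tr}R\right)=\operatorname{tr}R^2\,\operatorname{tr}T_{ll}-\operatorname{tr}R\,\|\Gamma_l\|_F^2-2\operatorname{tr}(\Gamma_l^TR\Gamma_l). \tag{9}$$

Let the block consist of all columns. By (6), $\operatorname{tr}T\ge N-D$ and the Cauchy–Schwarz inequality, (9) is at least
$$(N-D-2)\operatorname{tr}R^2-(\operatorname{tr}R)^2\ge(N-2D-2)\operatorname{tr}R^2.$$
If $N\ge2D+2$, then $\Psi_\eta$ is a continuous supremum of subharmonic functions, and hence is subharmonic. So is its uniform limit $\Phi$ as $\eta\to0$.

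Conversely, near a matrix with $AA^T=4I$ we have $\Phi=D-\frac12\operatorname{tr}R$ with $B=0$. At that matrix all the inequalities above are equalities, so the Laplacian is negative if $N<2D+2$. □

## 3 A lower bound for $\Phi$ around randomly oriented data

### 3.1 The data model

Fix a matrix $Z^0=[Z^0_1,\dots,Z^0_L]$ and let

$$Z=UZ^0V^T,\qquad V=\operatorname{diag}(V_1,\dots,V_L), \tag{10}$$

where $U\in SO(D)$ and $V_l\in SO(N_l)$ are independent and Haar distributed. The matrix $U$ rotates the whole arrangement, and $V_l$ mixes the points within cluster $l$. The angles between the subspaces and the singular values of each cluster are those of $Z^0$. By conditioning, the model covers centered Gaussian clusters with arbitrary covariances in a common random orientation.

Let $W:=(I+(Z^0Z^{0T}-I)_+)^{-1}$, whose eigenvalues are $\min\{1,\sigma_i(Z^0)^{-2}\}$.

**Definition 1** Let $\epsilon\in(0,1)$. The matrix $Z^0$ is *$\epsilon$-admissible* if there are numbers $d_l\in[\epsilon D,D]$ such that the following hold.

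- **A1** $\operatorname{tr}(Z_l^{0T}WZ_l^0)\le d_l$ for all $l$.
- **A2** $N_l\ge(1+\epsilon)N^*(d_l,D)$ for all $l$.
- **A3** $N\le D/\epsilon$ and $\operatorname{tr}W\ge\epsilon D$.

The left side of A1 is an effective dimension. It is at most $\operatorname{rank}Z_l^0$, and its sum over $l$ is at most $D$, even for noisy data. The trace condition in A3 holds if $\|Z^0\|^2\le1/\epsilon$ or if $\operatorname{rank}Z^0\le(1-\epsilon)D$. It only excludes data for which almost all $D$ singular values are far above one.

Until the end of Sect. 4.1, we assume that $Z^0$ is $\epsilon$-admissible and that $D$ is sufficiently large. Constants in $O(\cdot)$ depend only on $\epsilon$, and those in $O_\eta(\cdot)$ also depend on $\eta$. Note that $N_l\ge2\epsilon D$ and $L=O(1)$. We use two known results.

**Lemma 5**

(i) ([16, Theorem 5.17]) *Let $g$ be $\lambda$-Lipschitz for the Frobenius distance on a product of groups $SO(n_i)$ with all $n_i\ge n$. Under Haar measure,*
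$$\mathbb P(|g-\mathbb Eg|\ge s)\le2e^{-(n-2)s^2/(24\lambda^2)}.$$

(ii) ([11, Theorem 4.1]) *Let $\xi$ be a process on a bounded set $\mathcal T\subset\mathbb R^m$ whose increments $\xi(a)-\xi(b)$ have subgaussian norm at most $\lambda\|a-b\|_2$. Let $g$ be a standard Gaussian vector. With probability at least $1-e^{-u^2}$, the quantity $\sup_{a,b}|\xi(a)-\xi(b)|$ is at most an absolute constant times*
$$\lambda\Big(\mathbb E\sup_{a\in\mathcal T}\langle g,a\rangle+u\operatorname{diam}\mathcal T\Big).$$

Geodesic and Frobenius distances on these groups agree within a factor $\pi/2$. To apply (i), it therefore suffices to bound derivatives along rotations. In particular, for fixed $M$ each entry of $UMV^T$ has mean zero and is $O(\|M\|)$-Lipschitz. With probability at least $1-D^{-2}$, this gives

$$\|UMV^T\|_\infty=O\big(\|M\|\sqrt{\log D/D}\big). \tag{11}$$

### 3.2 A deterministic inequality

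Fix $\eta\in(0,1]$ and $B=\eta I+(I-Z^0Z^{0T})_+$. Let $R_0,T_0,G_0$ be the matrices in (6) at $A=Z^0$. Since $R_0=(\eta I+W^{-1})^{-1}$, we have

$$\tfrac12W\preceq R_0\preceq W\preceq I,\qquad x_0:=\operatorname{tr}R_0\ge\epsilon D/2. \tag{12}$$

We will see that a randomly rotated perturbation acts on $G_0^{-1}$ like a block scalar shift. Given $\omega_0,\dots,\omega_L\ge0$, put

$$\Omega:=\operatorname{diag}(\omega_0I_D,-\omega_1I_{N_1},\dots,-\omega_LI_{N_L}),\qquad\hat G:=(G_0^{-1}+\Omega)^{-1}. \tag{13}$$

As before, $\|\hat G\|\le1/\eta$. For $l\ge1$ let $q_l=1/(1+\omega_l)$ and $p_l=1-q_l$, and let $p=\max_lp_l$. Denote the traces of the diagonal blocks of $\hat G$ by $\hat x,-\hat y_1,\dots,-\hat y_L$. With $\hat R=(B+\omega_0I+\sum_lq_lZ_l^0Z_l^{0T})^{-1}$, block inversion gives

$$\hat x=\operatorname{tr}\hat R,\qquad\omega_l\hat y_l=p_l\big(N_l-q_l\operatorname{tr}(Z_l^{0T}\hat RZ_l^0)\big). \tag{14}$$

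The threshold (4) enters through the following scalar inequality.

**Lemma 6** *Let $n=N^*(d,D)$, $r\in[0,1]$ and $\Lambda=(1+r)n-(1+r+r^2)d$. Then $0<\Lambda\le2n$ and*
$$\Lambda^2/d+(1-r^2)n\ge D.$$

*Proof* Put $m=n/d-1\ge1$ and $q=r^2$. By (4), both $(2m-1)^2$ and $m^2+m+1$ are at least $D/d$. We have
$$\Lambda/d=u+r(1-r)m,\qquad u:=(1-q)m+q(2m-1)\ge m,$$
so $\Lambda>0$. The bound $\Lambda\le 2n$ is clear. Moreover,
$$u^2=(1-q)m^2+q(2m-1)^2-q(1-q)(m-1)^2$$
and
$$2ur(1-r)m\ge2r(1-r)m^2\ge q(1-q)(m-1)^2.$$
Therefore
$$(\Lambda/d)^2+(1-q)(m+1)\ge(1-q)(m^2+m+1)+q(2m-1)^2\ge D/d.\qquad\square$$

We now show that a nearly balanced shift decreases the trace of the first block.

**Lemma 7** *If $\delta:=\sum_{l\ge1}\omega_l\hat y_l-\omega_0\hat x\le\epsilon^2Dp$, then $\omega_0(x_0-\hat x)\ge\epsilon^3Dp^2/4$.*

*Proof* Let $\Pi_0=R_0^{1/2}BR_0^{1/2}$ and $\Pi_l=R_0^{1/2}Z_l^0Z_l^{0T}R_0^{1/2}$. These matrices are positive semidefinite and sum to $I$. Their traces $\ell_l$ satisfy $\ell_l\le d_l$ for $l\ge1$, by A1 and (12). Put $q_0=1$ and
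$$M:=R_0^{-1/2}\hat RR_0^{-1/2}=\Big(\omega_0R_0+\sum_{l\ge0}q_l\Pi_l\Big)^{-1},\qquad m_l:=\operatorname{tr}(M\Pi_l).$$
From this and (14),
$$\omega_0x_0=\operatorname{tr}M^{-1}-\sum_{l\ge0}q_l\ell_l,\qquad\omega_0\hat x=D-\sum_{l\ge0}q_lm_l,\qquad\delta=\sum_{l\ge1}p_lN_l-D+\sum_{l\ge0}q_l^2m_l.$$
For $\nu\ge0$ and $\mu=2\nu+\nu^2$, it follows that
$$\omega_0(x_0-\hat x)+\mu\delta=\mu\sum_{l\ge1}p_lN_l+\sum_{l\ge0}\operatorname{tr}\Big(\Pi_l\big[M^{-1}+q_l(1+\mu q_l)M-(1+\mu+q_l)I\big]\Big).$$
Use $M^{-1}+aM\succeq2\sqrt a\,I$ and $\sqrt{1+\mu q_l}\ge1+\nu q_l$. With $r_l=\sqrt{q_l}$, the matrix in square brackets is at least
$$-\big[(1-r_l)^2+2\nu(1-r_l^3)+\nu^2\big]I.$$
Let $n_l$ and $\Lambda_l$ be the quantities in Lemma 6 for $(d_l,r_l)$. Since $\ell_l\le d_l$ and $\sum_{l\ge0}\ell_l=D$, we obtain

$$\omega_0(x_0-\hat x)+\mu\delta\ge\mu\sum_{l\ge1}p_l(N_l-n_l)+\sum_{l\ge1}a_l(\nu)-D\nu^2, \tag{15}$$

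where
$$a_l(\nu):=\nu^2p_ln_l+2\nu(1-r_l)\Lambda_l-d_l(1-r_l)^2.$$

Each $a_l$ is nondecreasing on $[0,\infty)$. At $\nu_l:=d_l(1-r_l)/\Lambda_l$, Lemma 6 gives
$$a_l(\nu_l)=\nu_l^2\,(p_ln_l+\Lambda_l^2/d_l)\ge D\nu_l^2.$$
Choose $\nu=\max_l\nu_l$. Then every $a_l(\nu)$ is nonnegative and one of them is at least $D\nu^2$. By A2, $N_l-n_l\ge2\epsilon^2D$, so (15) yields $\omega_0(x_0-\hat x)\ge\mu\epsilon^2Dp$. Finally, $1-r_l\ge p_l/2$ and $\Lambda_l\le4D$ imply $\mu\ge2\nu\ge\epsilon p/4$. □

### 3.3 The mean effect of a perturbation

Let $K:=D^{1/7}$ and fix $\Delta\ne0$ with $\|\Delta\|\le K$. Write $\varphi:=\Phi(\Delta)$, so that $\|\Delta\|_F^2\le2K^2\varphi$. Put
$$H=U^T\Delta V,\qquad\mathcal H=\begin{pmatrix}0&H\\H^T&0\end{pmatrix},$$
and note that $\Phi(Z+\Delta)=\Phi(Z^0+H)$. Evaluate (6) at $A=Z^0+H$ and define
$$x=\mathbb E\operatorname{tr}R,\qquad y_l=\mathbb E\operatorname{tr}T_{ll},\qquad\theta_l=\mathbb E\operatorname{tr}(H_l^T\Gamma_l).$$
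We use the shifts

$$\omega_l=\theta_l/y_l\quad(l\ge1),\qquad\omega_0=\frac1x\sum_{l\ge1}\theta_l. \tag{16}$$

**Lemma 8** *For $D$ sufficiently large in terms of $\epsilon$ and $\eta$, the following hold.*

(i) $0\le\omega_l=O_\eta(K^2)$ *for* $0\le l\le L$.

(ii) $p\ge\epsilon^2\varphi/(64D)$.

(iii) *The differences $x-\hat x$ and $y_l-\hat y_l$ are $O_\eta(K^4\varphi/D)$.*

*Proof* We first record two estimates. From $R^{-1}\preceq2R_0^{-1}+2K^2I$ and $R_0\preceq I$, we get $R\succeq R_0/(4K^2)$. Likewise $T\succeq\eta T_0/(4K^2)$. Since $\operatorname{tr}(T_0)_{ll}\ge N_l-d_l\ge\epsilon D$, we always have

$$\operatorname{tr}R\ge\frac{\epsilon D}{8K^2},\qquad\operatorname{tr}T_{ll}\ge\frac{\eta\epsilon D}{4K^2}. \tag{17}$$

A rotation with antisymmetric block diagonal generator $J$ gives $d\mathcal H=J\mathcal H-\mathcal HJ$ and $dG=-G\,d\mathcal H\,G$. Here $\|d\mathcal H\|_*\le2\|J\|_F\|\mathcal H\|_F$. For any fixed $M$ with $\|M\|\le1$, Lemma 5(i) therefore bounds the standard deviations by

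$$\operatorname{sd}\operatorname{tr}(MG)=O_\eta\big(\|\Delta\|_F/\sqrt D\big),\qquad\operatorname{sd}\operatorname{tr}(MG\mathcal H)=O_\eta\big(K\|\Delta\|_F/\sqrt D\big). \tag{18}$$

By Haar invariance, the derivative of any smooth function of $H$ along such a rotation has mean zero.

To prove (i), let $J=e_ie_j^T-e_je_i^T$ act on cluster $l$ by $dH_l=H_lJ$. By (7),
$$d(H_l^T\Gamma_l)=-JH_l^T\Gamma_l+H_l^TRH_lJT_{ll}+H_l^T\Gamma_lJH_l^T\Gamma_l.$$
Take the $(i,j)$ entry and sum over $i,j$, using
$$\sum_{i,j}[MJM']_{ij}=\operatorname{tr}M\operatorname{tr}M'-\langle M,M'\rangle.$$
With $u_l=\operatorname{tr}(H_l^TRH_l)$, this gives
$$(N_l-1)\theta_l=\mathbb E\Big[u_l\operatorname{tr}T_{ll}+(\operatorname{tr}H_l^T\Gamma_l)^2-\langle H_l^TRH_l,T_{ll}\rangle-\|H_l^T\Gamma_l\|_F^2\Big].$$
Each subtracted term is at most $u_l$ by (6), and $\operatorname{tr}T_{ll}\ge4$ by (17). Hence

$$(N_l-1)\theta_l\ge\tfrac12\mathbb E[u_l\operatorname{tr}T_{ll}]+\theta_l^2. \tag{19}$$

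Thus $0\le\theta_l\le N_l$, and (i) follows from (17).

Next we prove (ii). We have $0\le u_l\le2K^2\varphi/\eta$, and $\operatorname{sd}\operatorname{tr}T_{ll}=O_\eta(K)$ by (18). The covariance of these two variables is thus $O_\eta(K^3\varphi)$. Dividing (19) by $y_l$ and summing gives

$$\sum_{l\ge1}N_l\omega_l\ge\tfrac12\mathbb E\operatorname{tr}(RHH^T)-O_\eta(K^5\varphi/D). \tag{20}$$

Let $\chi(s)=s/(1+s)$. The function $\operatorname{tr}\chi(\cdot)$ is monotone on positive semidefinite matrices, and $\chi(s)\ge s/2$ on $[0,1]$. Since $R^{-1}\preceq2(R_0^{-1}+HH^T)$, we get
$$\operatorname{tr}(RHH^T)\ge\tfrac12\operatorname{tr}\chi\big(R_0^{1/2}HH^TR_0^{1/2}\big)\ge\tfrac14\operatorname{tr}\big(R_0H_{[1]}H_{[1]}^T\big).$$
The mean of the right side is $x_0\|\Delta_{[1]}\|_F^2/(4D)\ge\epsilon\varphi/8$. For large $D$, (20) and A3 now give $\max_{l\ge1}\omega_l\ge\epsilon^2\varphi/(32D)$. This implies (ii), because $\varphi\le D$.

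To prove (iii), let $P$ be the projection onto one of the $L+1$ blocks of $G$. For $i,j$ in that block and $J=e_ie_j^T-e_je_i^T$, we have $\mathbb E[G(J\mathcal H-\mathcal HJ)G]=0$. Multiply on the right by $e_je_i^T$ and sum, using
$$\sum_{i,j}JMe_je_i^T=\operatorname{tr}(PM)P-PM^TP.$$
With $\alpha=\operatorname{tr}(PG)$ and $\beta=\operatorname{tr}(PG\mathcal H)$, the result is

$$\mathbb E[\alpha G\mathcal HP-\beta GP]=\mathbb E[G\mathcal HPGP-GPG\mathcal HP]. \tag{21}$$

The right side would vanish if $G$ were replaced by $G_0$, since $\mathbb E\mathcal H=0$. As $\|G-G_0\|_F=O_\eta(\|\Delta\|_F)$, its nuclear norm is $O_\eta(\|\Delta\|_F^2)$.

On the left side, replace $\alpha$ and $\beta$ by their means. Testing against matrices of spectral norm one and using (18), we see that this costs $O_\eta(K\|\Delta\|_F^2/D)$ in nuclear norm.

The ratio $\mathbb E\beta/\mathbb E\alpha$ equals $\omega_0$ for the first block and $-\omega_l$ for cluster $l$. Divide by $\mathbb E\alpha$, use (17), and sum over the blocks to obtain
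$$\|\mathbb E[G\mathcal H]-(\mathbb EG)\Omega\|_*=O_\eta(K^4\varphi/D).$$
Finally, $G(G_0^{-1}+\mathcal H)=I$ implies
$$\hat G-\mathbb EG=\big(\mathbb E[G\mathcal H]-(\mathbb EG)\Omega\big)\hat G.$$
Taking the traces of the diagonal blocks proves (iii). □

Combining the last two lemmas shows that the perturbation increases $\Phi$ on average.

**Lemma 9** *Let $c_1=2^{-14}\epsilon^7$. For $D$ sufficiently large in terms of $\epsilon$, every $\Delta$ with $\|\Delta\|\le K$ satisfies*
$$\mathbb E\Phi(Z+\Delta)\ge\Phi(Z^0)+c_1\Phi(\Delta).$$

*Proof* Assume $\Delta\neq0$ and take $\eta=c_1/c_0$. By Lemma 4, it suffices to show that $x_0-x\ge4c_1\varphi$. If $x<x_0/2$, this follows from (12) and $\varphi\le D$. So suppose that $x\ge x_0/2\ge\epsilon D/4$.

By (16), $\omega_0x=\sum_{l\ge1}\omega_ly_l$. Lemma 8 therefore gives
$$|\delta|=O(K^6\varphi/D)=O(D^{-1/7})\,Dp,$$
so Lemma 7 applies. The same estimate and (14) give
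$$\omega_0x\le Np+O(D^{-1/7})\,Dp\le2Dp/\epsilon.$$
Thus $0<\omega_0\le8p/\epsilon^2$. Lemmas 7 and 8(ii) now yield
$$x_0-\hat x\ge\epsilon^5Dp/32\ge8c_1\varphi.$$
Since $|x-\hat x|=O(D^{-3/7})\varphi$, the proof is complete. □

### 3.4 A bound for all perturbations

A minimizer of (3) depends on the data, so we need a bound that holds for all $\Delta$ simultaneously.

**Theorem 2** *For each $\epsilon\in(0,1)$ there are $c,c',D_0>0$ with the following property. If $D\ge D_0$ and $Z^0$ is $\epsilon$-admissible, then with probability at least $1-1/D$,*

$$\Phi(Z+\Delta)\ge\Phi(Z)+c\,\Phi(\Delta)-\gamma_0\|\Delta\|_1\quad\text{for all }\Delta\in\mathbb R^{D\times N}. \tag{22}$$

*Here $\gamma_0=c'\sqrt{\log D/D}$ if $\|Z^0\|\le1/\epsilon$, and $\gamma_0=c'D^{-1/7}$ otherwise.*

*Proof* Let $\Delta,\Delta'$ have spectral norm at most $K$, and let $Y,Y'$ be the gradients of $\Phi$ at $Z+\Delta$ and $Z+\Delta'$. Along a rotation $dZ=JZ-ZJ'$, the derivative of $\Phi(Z+\Delta)-\Phi(Z+\Delta')$ is
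$$\langle Y-Y',JZ-ZJ'\rangle=\langle Y',J\Delta'-\Delta'J'\rangle-\langle Y,J\Delta-\Delta J'\rangle,$$
where the equality follows from the orthogonal invariance of $\Phi$. Up to the factor $(\|J\|_F+\|J'\|_F)\|\Delta-\Delta'\|_F$, the left side has modulus at most $3\|Z^0\|$ and the right side has modulus at most $3K+1$.

Put $\kappa=\min\{\|Z^0\|,K\}$ and, for arbitrary $\Delta$, define
$$\xi(\Delta):=\Phi(Z+\Delta_{[K]})-\mathbb E\Phi(Z+\Delta_{[K]}).$$
By Lemma 5(i), the increments of $\xi$ have subgaussian norm $O(\kappa/\sqrt D)\|\Delta-\Delta'\|_F$. Also $\xi(0)=0$.

The $\ell_1$-ball of radius $s$ has diameter $2s$ and Gaussian width $O(s\sqrt{\log D})$. Apply Lemma 5(ii) with $u^2=2\log D$ to $O(\log D)$ dyadic radii. With probability at least $1-1/(2D)$,
$$|\xi(\Delta)|=O\big(\kappa\sqrt{\log D/D}\big)\|\Delta\|_1\quad\text{whenever }D^{-1}\le\|\Delta\|_1\le D^2.$$
For such $\Delta$, Lemma 9 and $\Phi(\Delta_{[K]})\ge\Phi(\Delta)/2$ give
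$$\Phi(Z+\Delta_{[K]})\ge\Phi(Z)+\tfrac{c_1}2\Phi(\Delta)-O\big(\kappa\sqrt{\log D/D}\big)\|\Delta\|_1.$$
By Lemma 2, removing the truncation costs at most $D^{-1/7}\|\Delta\|_1$. If $\|Z^0\|\le1/\epsilon$, it costs at most $c_1\Phi(\Delta)/4$ for large $D$. This proves (22) in this range, with $c=c_1/4$.

If $\|\Delta\|_1>D^2$, then (22) follows from $0\le\Phi\le D$. If $\|\Delta\|_1<1/D$, then Lemma 1 and $\Phi(\Delta)\le\frac12\|\Delta\|_F^2$ give
$$\Phi(Z+\Delta)-\Phi(Z)-\Phi(\Delta)\ge-\big(\|\nabla\Phi(Z)\|_\infty+2/D\big)\|\Delta\|_1.$$
We conclude by applying (11) to $\nabla\Phi(Z)=U\nabla\Phi(Z^0)V^T$. □

## 4 Global minimizers of the optimization problem (3)

### 4.1 Results above the threshold

We now let $X=Z+S$, where the error $S$ may depend on $Z$ in any way. The proximal gradient method of [7], with the step size used in its experiments, is

$$A_{k+1}=\operatorname*{argmin}_A\ 3\big\|A-A_k+\tfrac16\nabla\Phi(A_k)\big\|_F^2+\gamma\|A-X\|_1. \tag{23}$$

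**Theorem 3** *In the setting of Theorem 2, with $c'$ sufficiently large, the following hold with probability at least $1-2/D$, simultaneously for all $S$ and all $\gamma\ge2\gamma_0$.*

(i) *Every $A$ with $f(A)\le f(Z)$, and in particular every global minimizer, satisfies*
$$\|A-Z\|_1\le4\|S\|_1,\qquad\|C(A)-C(Z)\|_F^2\le\frac{512}c\,\gamma\|S\|_1.$$

(ii) *If $S=0$, then $A=X$ is the unique global minimizer of (3).*

(iii) *If $\|Z^0\|\le1/\epsilon$ and (23) is started at $A_0=0$, then the bounds in (i) hold for every $A_k$ with $k\ge1$.*

*Proof* Let $\Delta=A-Z$. The inequality $f(A)\le f(Z)$, the bound $\|S-\Delta\|_1\ge\|\Delta\|_1-\|S\|_1$ and (22) give
$$c\,\Phi(\Delta)+\tfrac\gamma2\|\Delta\|_1\le2\gamma\|S\|_1.$$
Together with Lemma 3, this proves (i). Part (ii) is the case $S=0$.

For (iii), we may assume by (11) that $\|Z\|_\infty\le\gamma/6$ and $\|\nabla\Phi(Z)\|_\infty\le\gamma/2$. The matrix $A_1$ is obtained by clipping the entries of $X$ to $[-\gamma/6,\gamma/6]$, so each of its entries lies between those of $Z$ and $X$. Thus $\Delta=A_1-Z$ satisfies $\|\Delta\|_\infty\le\gamma/3$ and $\|S-\Delta\|_1=\|S\|_1-\|\Delta\|_1$. Lemma 1 gives
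$$f(A_1)-f(Z)\le\tfrac\gamma2\|\Delta\|_1+\tfrac32\|\Delta\|_F^2-\gamma\|\Delta\|_1\le0.$$
Later steps do not increase $f$, because the step size is below $1/3$. □

Suppose that $\|Z^0\|\le1/\epsilon$ and $\gamma=2\gamma_0$. Then $\|C(A)-C(Z)\|_F^2=o(D)$ whenever $\|S\|_1=o(D^{3/2}/\sqrt{\log D})$. No method can improve the exponent $3/2$, since the error $S=-Z$ erases the data and has $\|S\|_1=O(D^{3/2})$.

### 4.2 Results below the threshold

In this section $L$ is fixed and $D\to\infty$. We consider integers $d_l\le D$ and $N_l$ such that each $d_l/D$ has a positive limit, each $N_l/d_l$ has a finite limit greater than one, and

$$\sum_ld_l\ge D,\qquad\lim_{D\to\infty}\frac{N_1}{N^*(d_1,D)}<1. \tag{24}$$

Constants may depend on these limits.

Write $d=d_1$. For constants $a,b\in(0,\frac14]$, choose blocks $Z_l^0$ of rank at most $d_l$, with mutually orthogonal ranges, such that

$$Z_1^0Z_1^{0T}=\operatorname{diag}(a^{-1}I_d,0),\qquad\sum_{l\ge2}Z_l^0Z_l^{0T}=\operatorname{diag}(0,b^{-1}I_{D-d}). \tag{25}$$

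This is possible by (24). These matrices have bounded norm and satisfy A1 and A3 for a fixed $\epsilon$, so only A2 fails.

Let $S$ have the entry $t$ in the positions $(i,i)$ with $i\le m:=\min\{D,N_1\}$, and zeros elsewhere. The two terms in (4) correspond to small and large values of $t$.

**Lemma 10** *There are constants $a,b,t,c_2>0$ such that $\Phi(Z+S)\le\Phi(Z)-c_2D$ with probability tending to one.*

*Proof* Suppose first that $(2N_1-3d-\sqrt{dD})/D$ has a negative limit. Take $a=\frac14$ and $b=a/(1+\lim\sqrt{D/d})$. For $t\le1$, all singular values of $Z+S$ are at least one, so $\Phi=D-\frac12\operatorname{tr}R$ with $B=0$.

At $Z^0$ we have $\operatorname{tr}T_{11}=N_1-d$. Up to errors $o(D)$, we also have
$$\operatorname{tr}R=b\big(D+\sqrt{dD}\big),\qquad\operatorname{tr}R^2=2b^2\big(D+\sqrt{dD}\big),\qquad\|\Gamma_1\|_F^2=b\big(d+\sqrt{dD}\big).$$
By (9), for some $c_3>0$ and all large $D$,
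$$\operatorname{Lap}_1\Phi(Z^0)\le b^2\big(D+\sqrt{dD}\big)\big(2N_1-3d-\sqrt{dD}\big)+o(D^2)\le-c_3D^2.$$

The matrix $U^TSV$ is supported on the first cluster, where its entries are centered and uncorrelated with variance $t^2m/(DN_1)$. The blocks of $G$ have norm at most one, so the third derivative of $\Phi(Z+S)$ in $t$ is $O(D)$. Taylor's theorem gives
$$\mathbb E\Phi(Z+S)-\Phi(Z^0)=\frac{t^2m}{2DN_1}\operatorname{Lap}_1\Phi(Z^0)+O(t^3D).$$
For a small constant $t$, this is at most $-2c_2D$ with $c_2>0$. By Lemma 5(i), the variance of $\Phi(Z+S)$ is $O(\|S\|_F^2/D)=O(1)$. This proves the claim in the first case.

In the remaining case, $N_1$ is below the second term in (4) by a fixed factor. Hence, for some $c_3>0$,

$$d(D-N_1)-(N_1-d)^2\ge c_3D^2. \tag{26}$$

In particular $n:=D-N_1\ge c_3D$ and $m=N_1$. Partition $Z$ into blocks $M_{ij}$, $i,j\in\{1,2\}$, with $M_{11}$ of size $N_1\times N_1$. For $t>\|Z\|$, the matrix $Z+S$ is the sum of a matrix of rank $N_1$ and
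$$\operatorname{diag}\big(0,\ M_{22}-M_{21}(M_{11}+tI)^{-1}M_{12}\big).$$
By (5),

$$\Phi(Z+S)\le N_1+\Phi(M_{22})+\frac{N_1\|Z\|^2}{t-\|Z\|}. \tag{27}$$

Represent the first $d$ columns of $U$ as $\Xi(\Xi^T\Xi)^{-1/2}$, where $\Xi$ is a standard Gaussian $D\times d$ matrix. Let $\Xi_1$ consist of its first $N_1$ rows and $\Xi_2$ of its last $n$ rows. By (25) and the Woodbury identity,
$$(M_{22}M_{22}^T)^{-1}=b\big(I-\Xi_2(\Xi^T\Xi)^{-1}\Xi_2^T\big)^{-1}=b\big(I+\Xi_2(\Xi_1^T\Xi_1)^{-1}\Xi_2^T\big).$$

The Marchenko–Pastur and Bai–Yin theorems [2] show that, with probability tending to one,
$$\|\Xi_2\|^2=O(D),\qquad\|(\Xi_1^T\Xi_1)^{-1}\|=O(1/D),\qquad\operatorname{tr}(\Xi_1^T\Xi_1)^{-1}=\frac d{N_1-d}+o(1).$$
For a small constant $b$, all $n$ singular values of $M_{22}$ are then at least one. Chebyshev's inequality, applied to the independent rows of $\Xi_2$, gives
$$N_1+\Phi(M_{22})=D-\frac b2\,\frac{nN_1}{N_1-d}+o(D).$$

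On the other hand, $\Phi(Z)=D-\frac b2(D-d)-\frac a2d$. The quantity $nN_1-(D-d)(N_1-d)$ equals the left side of (26). For a small constant $a$, we therefore have $N_1+\Phi(M_{22})\le\Phi(Z)-2c_2D$ with $c_2>0$. Taking $t$ to be a large constant in (27) completes the proof. □

We can now state the converse to Theorem 3.

**Theorem 4** *Assume (24), and let $Z$ and $S$ be as in Lemma 10, so that $S$ has at most $D$ nonzero entries, all of constant size. There are $c,c'>0$ such that the following hold with probability tending to one.*

(i) *If $X=Z$ and $c'\sqrt{\log D/D}\le\gamma\le c$, then $X$ is a strict local minimizer of (3), but every global minimizer $A$ satisfies $\|C(A)-C(Z)\|_F^2\ge cD$.*

(ii) *If $X=Z+S$, then for every $\gamma>0$, every global minimizer $A$ satisfies $\|C(A)-C(Z)\|_F^2\ge cD$.*

*Proof* In (i), the bound (11) gives $\|\nabla\Phi(Z)\|_\infty<\gamma$, so $X$ is a strict local minimizer. Take $c\le c_2/(2t)$. In both (i) and (ii), Lemma 10 shows that a global minimizer satisfies
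$$\Phi(A)\le f(A)\le f(Z+S)\le\Phi(Z)-c_2D/2.$$

Let $h(\sigma)=(1-\sigma^{-2})_+$, with $h(0)=0$. If $\sigma\ge2$ and $\sigma'\ge0$, then
$$|\phi(\sigma)-\phi(\sigma')|\le2|h(\sigma)-h(\sigma')|.$$
Indeed, $\phi=(1+h)/2$ on $[1,\infty)$, and for $\sigma'<1$ the right side is at least $3/2$. All $D$ singular values of $Z$ are at least $2$. The Cauchy–Schwarz and Hoffman–Wielandt inequalities therefore give
$$c_2D/2\le\Phi(Z)-\Phi(A)\le2\sqrt D\,\|C(A)-C(Z)\|_F.$$
Both claims follow if also $c\le c_2^2/16$. □

### 4.3 Values of the threshold

The first term in (4) is the larger one when $D/d<49/9$. There the model first fails through small changes to the entries of one cluster. When $D/d>49/9$, it first fails through one large error in every point of a cluster. Table 1 lists some values.

**Table 1** Critical number of points per subspace dimension

| $D/d$ | 1 | 2 | 4 | 10 | 25 | 100 |
|---|---|---|---|---|---|---|
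| $N^*(d,D)/d$ | 2 | 2.21 | 2.5 | 3.54 | 5.42 | 10.46 |

For a sense of scale, ten clusters of effective dimension $50$ in $\mathbb R^{500}$ need about $177$ points each. The digit experiments in [7] have this ambient dimension and use $50$, $200$ and $500$ points per cluster. We do not claim that those data follow the model (10).

## 5 Conclusions

We determined how many points per subspace guarantee that the LRSC model leaves randomly oriented clean data unchanged, whatever the arrangement of the subspaces. Above the threshold (4), the point at which the solvers stop on clean data is the unique global minimizer, and the model tolerates adversarial errors without a low rank assumption. Below it, the same stopping behavior can hide a global minimizer with a very different coefficient matrix.

The threshold is sharp over the class of arrangements, and a particular arrangement may need fewer points. Our results assume dimensions proportional to $D$, and they control the coefficient matrix rather than the labels returned by spectral clustering. They do not exclude other first-order points above the threshold. We have not tried to optimize the exponent $1/7$ for data of unbounded norm.
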